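# Tight Round Bounds for Candidate Testing in Differentially Private Frequent-Substring Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for mining the frequent substrings of $n$ strings of length at most $\ell$ typically propose candidates and test their frequencies. Bernardini et al. (PODS'25) use about $\log\ell$ rounds of tests, but quadratically many candidates. Guo, Holland and Wu (2026) remove the quadratic cost with a search that takes up to $\ell$ rounds. We determine how far this approach can be improved.

Let $\tau_\top$ be the frequency threshold and $K=n\ell/\tau_\top$. We assume a constant alphabet, $\ell\le\tau_\top\le n\le 2^{\ell^{o(1)}}$, and a factor-two gap between frequent and infrequent strings. We prove that an algorithm that sees the data only through $K^{O(1)}$ frequency tests needs $(1-o(1))\log\ell/\log\log\ell$ rounds, even without privacy. For thresholds above $\tilde O(\ell/\varepsilon)$, we give an $\varepsilon$-differentially private algorithm that matches this bound, including its leading constant. It tests $K^{1+o(1)}$ candidates, and $\Omega(K/\log K)$ are necessary. If tests only report pass or fail, $\Omega(\log\ell)$ rounds are needed.

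## 1 Introduction

Frequent substrings describe common phrases in text, popular routes in transit records and recurring motifs in genomes. Such data belong to individuals, so the published patterns should reveal little about any one contributor. Differential privacy [6] makes this requirement precise.

There are too many possible substrings to test them all. Private mining algorithms therefore alternate between *generating* candidates and *testing* their noisy frequencies [2, 4, 12, 13]. This design has two basic costs. The number of candidates determines how many counts must be computed. The number of rounds determines how often the data holders must be contacted and, under composition, how finely the privacy budget is divided.

Bernardini, Bille, Gørtz and Steiner [2] obtained the near-optimal threshold $\tau_\top\in\tilde O(\ell/\varepsilon)$. They double the pattern length in each round by testing all concatenations of two frequent strings. Guo, Holland and Wu [12] replaced this quadratic step by a pruned trie search and obtained near-linear time. Their search advances one letter at a time, and it tests every string that it reports. This raises the following question.

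> *Research Question: How few candidates and rounds suffice to mine all frequent substrings, and can both be minimized at once?*

**Our Contributions.** We give matching bounds in terms of $K\doteq n\ell/\tau_\top$, which bounds the number of frequent strings of any one length. At the thresholds of [2, 12], $K\in\tilde\Theta(\varepsilon n)$.

**Theorem 1.1 (Informal Version of Theorems 4.1 and 5.1).** *Assume a constant alphabet and $\ell\le\tau_\top\le n\le2^{\ell^{o(1)}}$. Consider algorithms that access the data only by testing candidates. They must report all strings of frequency at least $\tau_\top$ and none of frequency at most $\tau_\top/2$.*

1. *With $K^{O(1)}$ candidates, $(1-o(1))\log\ell/\log\log\ell$ rounds are necessary, even with exact counts. With pass/fail tests, $\Omega(\log\ell)$ rounds are necessary.*
2. *With any number of rounds, $\Omega(K/\log K)$ candidates are necessary.*
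3. *Once $\tau_\top$ exceeds a threshold in $\tilde O(\ell/\varepsilon)$, an $\varepsilon$-differentially private algorithm uses $(1+o(1))\log\ell/\log\log\ell$ rounds and $K^{1+o(1)}$ candidates.*

| Reference | Rounds | Total candidates |
|---|---|---|
| Bernardini et al. [2] | $\log\ell+O(1)$ | $O(K^2\ell)$ |
| Guo et al. [12] | $O(\ell)$ | $O(K\ell)$ |
| Theorem 5.1(a) | $(1+o(1))\log\ell/\log\log\ell$ | $K^{1+o(1)}$ |
| Theorem 5.1(b) | $O(\log K)$ | $O(K\log K\log\ell)$ |
| Lower bound, Theorem 4.1(a) | $(1-o(1))\log\ell/\log\log\ell$ | any $K^{O(1)}$ |
| Lower bound, Theorem 4.1(c) | any | $\Omega(K/\log K)$ |

*Table 1. Comparison under the assumptions of Theorem 1.1. The first two rows are our accounting of those algorithms when their two thresholds are within a constant factor.*

The quadratic blow-up is therefore not the price of using few rounds. Length doubling is also not optimal. It can be beaten by a factor of $\log\log\ell$ and no more, and only by using the numerical values of the counts. The same proofs determine the round complexity of reconstructing one binary string from polynomially many substring queries (Corollary 6.3).

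Our lower bounds concern candidate testing. They do not apply to algorithms that hash the strings or read them directly. Our algorithm runs in polynomial time, and we do not claim the near-linear time of [12]. Appendix B discusses related work.

**Technical Overview.** A word is hard to guess from its blocks only if those blocks have many possible continuations. When counts are visible, the continuations must look equally likely, so the blocks must be more frequent than the word. Frequencies can fall by a factor of only about $K$ in total. A hierarchy of $h$ levels can thus hide about $(\log K)/h$ bits at each junction between blocks. It needs about $h$ junctions per level to defeat polynomially many guesses, which gives $h^h\approx\ell$. Our hard dataset realizes this hierarchy, using shifted copies of each word to make the counts uninformative.

The algorithm exploits the same trade-off. At each length that is a power of two, it keeps a partition of the strings into parts of bounded frequency, and it refines these partitions gradually. If each refinement is mild, it can be carried through many length doublings without any test. The refinements at different lengths then run as a pipeline.

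**Organization.** Section 2 defines the problem and the model, and Section 3 collects our tools. Section 4 proves the lower bounds. Sections 5 and 6 present and analyze the algorithm. Section 7 concludes.

## 2 Problem Setup

### 2.1 Notation

Logarithms are in base two. The alphabet $\Sigma\supseteq\{0,1\}$ has constant size $\sigma$, and $\Lambda$ is the empty string. The dataset $\mathcal D$ consists of $n$ nonempty strings $S_1,\dots,S_n$, each of length at most $\ell$, where $\ell\ge2$.

A *cut* is a user $i$ together with a factorization $S_i=xz$, where $x$ or $z$ may be empty. There are at most $N\doteq n(\ell+1)$ cuts. The *frequency* $f(P)$ is the number of cuts in which $z$ starts with $P$. For nonempty $P$, this is its total number of occurrences.

### 2.2 Privacy Guarantee

Two datasets are *neighbors* if they differ in one user's string. An algorithm $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$ [6].

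### 2.3 Mining by Candidate Testing

We use the Inclusion-Exclusion Criterion of [12]. A set of nonempty strings is a *$(\tau_\top,\tau_\bot)$-IE set* if it contains every nonempty $P$ with $f(P)\ge\tau_\top$ and no $P$ with $f(P)\le\tau_\bot$.

**Definition 2.1.** In each round, a *candidate-testing algorithm* submits a list of strings and receives an answer for each. It has no other access to $\mathcal D$. The answer for $P$ is

- *exact* if it equals $f(P)$;
- *$\alpha$-accurate* if it is within $\alpha$ of $f(P)$;
- *capped* if it equals $\min\{f(P),\tau_\top\}$.

The algorithm may be randomized, may use unlimited computation, and may output strings that it never tested. Its numbers of rounds and candidates are measured in the worst case.

Exact answers can simulate any noise added to the tested counts. Capped answers can simulate a pass/fail test, meaning one that accepts when $f(P)\ge\tau_\top$ and rejects when $f(P)\le\tau_\bot$. A lower bound for capped answers therefore applies to any algorithm that is correct for every such test.

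Our asymptotic statements refer to the regime
$$\ell\to\infty,\qquad \ell\le\tau_\top\le n\le2^{\ell^{o(1)}},\qquad 0\le\tau_\bot\le\tau_\top/2.\tag{R}$$
In this regime, $K\ge\ell$ and $\log K=\ell^{o(1)}$.

## 3 Preliminaries

### 3.1 Privacy

**Lemma 3.1 (Composition [8]).** *An adaptive sequence of $R$ mechanisms, each $(\varepsilon/R)$-DP, is $\varepsilon$-DP.*

**Lemma 3.2 (Binary Tree Mechanism [3, 7]).** *Let $m\ge2$, and let $y(\mathcal D)\in\mathbb R^m$ change by at most $\Delta$ in $L_1$ norm between neighbors. There is an $\varepsilon$-DP mechanism that, with probability at least $1-\beta$, releases all prefix sums of $y(\mathcal D)$ with error $O(\varepsilon^{-1}\Delta\log m\log(m/\beta))$.*

### 3.2 Skeletons and Pieces

For a finite set $L$ of strings, let $[z]_L$ be the set of strings that have exactly the same prefixes in $L$ as $z$. Enlarging $L$ can only shrink this class.

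A *skeleton* is a finite set of strings that contains $\Lambda$ and is closed under longest common prefixes. Under the prefix order, it is a tree in which each node has at most $\sigma$ children. The smallest skeleton containing $L$ is its *closure* $\overline L$, and $|\overline L|\le2|L|+1$.

The classes of a skeleton are its *pieces*. There is one piece $\pi$ for each node $u$, namely $u\Sigma^*$ minus the disjoint sets $v\Sigma^*$ for the children $v$ of $u$. We call $u$ the *top* of $\pi$ and its children the *holes*. Together they form the *boundary* $\partial\pi$. We have $|\partial\pi|\le\sigma+1$ and $[z]_{\partial\pi}=\pi$ for all $z\in\pi$.

*Left skeletons* and *left pieces* are defined in the same way with suffixes. A *cell* is a product $\lambda\times\pi$ of a left piece and a piece.

For sets of strings $\lambda$ and $\pi$, let $\mu(\lambda\times\pi)$ count the cuts with $x\in\lambda$ and $z\in\pi$. Write $\mu(\pi)\doteq\mu(\Sigma^*\times\pi)$. The measure of a left piece $\lambda$ is $\mu(\lambda\times\Sigma^*)$. Since $\mu(\Sigma^*u\times v\Sigma^*)=f(uv)$, the measure of a piece or cell is a signed sum of at most $(\sigma+1)^2$ frequencies. Moving a cut across a string $X$ gives
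$$\mu(X\pi)=\mu(\Sigma^*X\times\pi)\le\mu(\pi).\tag{1}$$

### 3.3 Thinning

The next lemma is a version of standard tree clustering [10] that tolerates noise. Its proof is in Appendix A. Let $\gamma\doteq4(\sigma+1)$.

**Lemma 3.3.** *Let $V\subseteq U$ be skeletons, let $\nu$ be a finite measure on $\Sigma^*$, and let $\theta>0$. Given $\nu(u\Sigma^*)$ to within $\theta/\gamma$ for every $u\in U$, one can compute a skeleton $M=\mathsf{Thin}(V,U,\nu,\theta)$ with $V\subseteq M\subseteq U$ such that:*

1. *each piece of $M$ is a piece of $U$ or has measure at most $\theta$;*
2. *each piece $\pi$ of $V$ contains at most $\gamma(1+\nu(\pi)/\theta)$ pieces of $M$.*

## 4 Lower Bounds

**Theorem 4.1.** *Assume (R) and fix a constant $b\ge1$. Consider a candidate-testing algorithm that, on every dataset, outputs a $(\tau_\top,\tau_\bot)$-IE set with probability at least $2/3$.*

*(a) With exact answers and at most $K^b$ candidates per round, it needs $(1-o(1))\log\ell/\log\log\ell$ rounds.*

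*(b) With capped answers and at most $K^b$ candidates per round, it needs $\Omega(\log\ell)$ rounds.*

*(c) With exact answers and any number of rounds, it needs $\Omega(K/\log K)$ candidates in total.*

### 4.1 Hard Datasets

To *plant* a word $Y$ with $2\le|Y|\le\ell$, let $m=\lfloor\ell/|Y|\rfloor$ and give the string $Y^m$ to $\lceil\tau_\top/m\rceil$ users. Since $\tau_\top\ge\ell$, this takes at most $4\tau_\top|Y|/\ell$ users. We can therefore plant any list of words of total length at most $K/4$. The remaining users hold the string $0$.

Every planted word has frequency at least $\tau_\top$. The string $Y^m$ has at most $|Y|$ distinct substrings of each length, and an IE set contains no absent string. Hence:

> **(P)** An IE set contains every planted word, and at most $K$ strings of each length greater than one.

Fix integers $s,h\ge1$ and $c\ge2$, and let $G=\{0,1\}^s$. Draw independent uniform secrets $x^1,\dots,x^h\in G^c$. Define $W_0(x)=\Lambda$ and
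$$W_i(x)=W_{i-1}(x)\;x^i_1\;W_{i-1}(x)\;x^i_2\cdots x^i_c\;W_{i-1}(x).$$
Then $|W_i|=s((c+1)^i-1)$. We call the copies of $W_i$ created by this recursion *level-$i$ blocks*, and the copies of the strings $x^i_j$ *level-$i$ separators*. For $a\in G^h$, let $x\oplus a$ be obtained by replacing each $x^i_j$ by its bitwise XOR with $a_i$.

- For exact answers, we plant $W_h(x\oplus a)$ for every $a\in G^h$.
- For capped answers, we plant $W_h(x)$, together with $W_i(x)\,y\,W_i(x)$ for all $1\le i<h$ and $y\in G\cup\{\Lambda\}$.

We ignore candidates longer than $\ell$, since they have frequency zero. A string *hits level $i$* if it contains $W_i(x\oplus a)$ for some $a$.

Fix a string $P$ and the secrets $x^1,\dots,x^{i-1}$. Each starting position in $P$ is compatible with at most $2^s$ values of $x^i$, one for each $a_i$. Therefore
$$\Pr_{x^i}[P\text{ hits level }i]\le p\doteq\ell\,2^{-s(c-1)}.\tag{2}$$

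### 4.2 One Level per Round

**Lemma 4.2.** *In both datasets, for each $1\le i<h$ there is a function $\phi_i$ such that the answer to any $P$ that does not hit level $i$ is $\phi_i(P,x^1,\dots,x^i)$.*

*Proof.* *Exact answers.* The users holding $0$ contribute a known amount. All other strings have the same layout and the same multiplicity. For an interval $I$ of $|P|$ positions, let $g(I)$ count the $a\in G^h$ whose string reads $P$ on $I$. It suffices to determine every $g(I)$.

If $I$ contains a whole level-$i$ block, then $g(I)=0$, because $P$ does not hit level $i$.

Otherwise, $I$ meets at most one separator of level above $i$, since any two of these have a level-$i$ block between them. If it meets none, $g(I)$ depends only on $P$ and $x^1,\dots,x^i$. Suppose it meets $x^{i'}_j\oplus a_{i'}$ with $i'>i$. As $a_{i'}$ ranges over $G$, this separator takes each value once, whatever $x^{i'}$ is. No other letter of $I$ depends on $a_{i'}$. So again $g(I)$ depends only on $P$ and $x^1,\dots,x^i$.

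*Capped answers.* If $P$ is a substring of some $W_iyW_i$, the answer is $\tau_\top$. Suppose it is not.

Consider the strings that plant $W_h$ or $W_jyW_j$ with $j\ge i$. Each consists of copies of $W_i$ joined by elements of $G\cup\{\Lambda\}$. An occurrence of $P$ in such a string contains no whole copy of $W_i$, so it would lie inside some $W_iyW_i$. Thus $P$ occurs only in the other strings, which are determined by $x^1,\dots,x^{i-1}$. ∎

**Lemma 4.3.** *An algorithm with fewer than $h$ rounds and at most $Q$ candidates per round succeeds on the corresponding random dataset with probability at most $(hQ+K)p$.*

*Proof.* Fix the algorithm's coins. Consider a simulated run in which round $i$ is answered by $\phi_i$, truncating any list that exceeds $Q$ candidates. The candidates of round $i$ in this run depend only on $x^1,\dots,x^{i-1}$.

By (2), with probability at least $1-hQp$, no candidate of any round $i$ hits level $i$. In that event, Lemma 4.2 and induction show that the simulated and real runs coincide.

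The simulated output is independent of $x^h$. By (P), it is correct only if it has at most $K$ strings of length $|W_h|$ and one of them hits level $h$. By (2), this has probability at most $Kp$. ∎

### 4.3 Proof of Theorem 4.1

For (a) and (b), we choose $h\le\log K$ and $s(c-1)\ge(b+3)\log K$. Since $\ell\le K$, the bound of Lemma 4.3 is then $o(1)$, so at least $h$ rounds are needed. It remains to check that the words can be planted.

*(a)* Let $\eta=1/\log\log\ell$ and set
$$s=\Big\lfloor\frac{\log K}{\log\ell}\Big\rfloor,\qquad c=\lceil2(b+3)\log\ell\rceil+1,\qquad h=\Big\lfloor\frac{\log\big(\ell^{1-\eta}/(4\log K)\big)}{\log(11b\log\ell)}\Big\rfloor.$$
Since $s\ge\log K/(2\log\ell)$, the condition on $s(c-1)$ holds. Since $c+1\le11b\log\ell$, we have $|W_h|\le\ell^{1-\eta}/4$. Since $h\le\eta\log\ell$, there are $2^{sh}\le K^\eta$ words, so their total length is at most $K/4$. Finally, $\log K=\ell^{o(1)}$ gives $h=(1-o(1))\log\ell/\log\log\ell$.

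*(b)* Set
$$s=\Big\lfloor\frac{\log K}{3}\Big\rfloor,\qquad c=\lceil6(b+3)\rceil+1,\qquad h=\Big\lfloor\frac{\log(\sqrt\ell/\log K)}{\log(27b)}\Big\rfloor.$$
The condition on $s(c-1)$ holds because $s\ge(\log K)/6$. Since $c+1\le27b$, every word has length at most $|W_h|\le\sqrt\ell$. There are at most $2K^{1/3}\log K$ words, so their total length is $o(K)$. Here $h=\Omega(\log\ell)$.

*(c)* Let $L=\lceil2\log K\rceil$, and plant $m=\lfloor K/(4L)\rfloor$ independent uniform binary words of length $L$. Fix the algorithm's coins.

The answer to a given candidate is determined by its total number of occurrences in one copy of each planted string. This number takes at most $K^2$ values. An algorithm with $q$ candidates thus has at most $K^{2q}$ possible outputs. By (P), each fixed output is correct with probability at most $(K/2^L)^m\le K^{-m}$. Hence $K^{2q-m}\ge2/3$, and $q=\Omega(K/\log K)$. ∎

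## 5 Algorithm

**Theorem 5.1.** *Assume (R), and let $\varepsilon>0$ and $\beta\in(0,1)$. There are $\varepsilon$-DP candidate-testing algorithms using*

*(a) $R=(1+o(1))\log\ell/\log\log\ell$ rounds and $K^{1+o(1)}$ candidates in total, or*

*(b) $R=O(\log K)$ rounds and $O(K\log K\log\ell)$ candidates in total.*

*Each outputs a $(\tau_\top,\tau_\bot)$-IE set with probability at least $1-\beta$, provided that*
$$\tau_\top\ge C\,\varepsilon^{-1}R\,\ell\,\log(n\ell)\log(n\ell/\beta)$$
*for a sufficiently large constant $C$.*

The threshold required in (a) is asymptotically no larger than those of [2, 12]. We derive the theorem from the following statement, which does not involve privacy.

**Proposition 5.2.** *Let $0<\tau\le N$ and $\kappa=N/\tau$. Let $c\ge2$ be a power of two, and let $d\ge2\gamma$. Given $\alpha$-accurate answers with $\alpha=\tau/\gamma^2$, a deterministic algorithm estimates the frequency of every nonempty string to within $\tau$. It uses*
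$$\frac{\log\ell}{\log c}+O\Big(1+\frac{\log(\kappa\ell)}{\log d}\Big)\ \text{ rounds of }\ O(\kappa\,d^{8c}\log\ell)\ \text{ candidates each.}$$

### 5.1 Prior Techniques

Call a string *heavy* if its frequency is at least $\tau$. Substrings of a heavy string are heavy. Both [2] and [12] use this fact to pass from length $k$ to length $2k$, and both finish length $k$ first.

We start on length $2k$ while length $k$ is known only coarsely, as in Cole's pipelined merge sort [5]. Pipelining alone would still spend a round on each doubling. The main new step, in Section 5.3, performs a doubling with no test.

### 5.2 Overview

A *scale* is a power of two $k\le\ell$. The first stage finds the heavy strings whose length is a scale, and the second stage fills in the other lengths. With $\alpha$-accurate answers, $O(1)$ candidates give the measure of any piece or cell to within $\tau/16$.

Let $\theta_t=(\tau/2)\,d^{\,T-t}$ for $0\le t\le T$, where $T$ is the least integer for which $\theta_0\ge N$. A set $L$ *$t$-isolates* a string $Z$ if $Z\in L$ or $\mu([Z]_L)\le\theta_t$. This property is preserved when $L$ grows.

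The *state* $(k,t)$ consists of a skeleton $V_{k,t}$, a left skeleton $V'_{k,t}$, and a set $A_{k,t}$ of *active* cells formed from their pieces. Both skeletons contain only strings of length at most $k$. Every operation and claim about $V$ has a mirror image for $V'$, which we leave implicit. We maintain three invariants.

- **(I1)** $V_{k,t}$ $t$-isolates every heavy string of length $k$.
- **(I2)** For $t\ge1$, we have $V_{k,t-1}\subseteq V_{k,t}$, and each piece $\pi$ of $V_{k,t-1}$ contains at most $\gamma(1+\mu(\pi)/\theta_t)$ pieces of $V_{k,t}$.
- **(I3)** $|A_{k,t}|\le2\kappa$. If $XZ$ is heavy and $|X|=|Z|=k$, then the cell containing $(X,Z)$ is active.

At $t=0$, both skeletons are $\{\Lambda\}$ and their only cell is active.

Let $\mathsf{Sub}(\pi,M)$ be the set of pieces of $M$ inside $\pi$ if there are at most $d^2$ of them, and the empty set otherwise. The cutoff is chosen so that
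$$\nu(\pi)\le\theta_{t-1}\quad\Longrightarrow\quad\gamma\big(1+\nu(\pi)/\theta_t\big)\le\gamma(1+d)\le d^2.\tag{3}$$

**Definition 5.3.** A *splitter of width $w$* for $(k,t)$ assigns to each piece $\pi$ of $V_{k,t-1}$ a list $L_k(\pi)$ of at most $w$ strings, each of length at most $k$. The list must $t$-isolate every heavy string of length $k$ in $\pi$.

Given a splitter, two rounds advance the state.

$\mathsf{Refine}(k,t)$. Let $U$ be the closure of $V_{k,t-1}$ and all the lists. Test $U$ and set $V_{k,t}=\mathsf{Thin}(V_{k,t-1},U,\mu,\theta_t)$. The *reduced splitter* then assigns to $\pi$ the union of $\partial\rho$ over $\rho\in\mathsf{Sub}(\pi,V_{k,t})$. Its width is at most $d^3$.

$\mathsf{Prune}(k,t)$. For each $\lambda\times\pi\in A_{k,t-1}$, estimate all cells $\lambda'\times\pi'$ with $\lambda'\in\mathsf{Sub}(\lambda,V'_{k,t})$ and $\pi'\in\mathsf{Sub}(\pi,V_{k,t})$. Those with estimate at least $3\tau/4$ form $A_{k,t}$.

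### 5.3 Doubling Without Testing

We now turn a splitter for $(k,t)$ into one for $(2k,t)$. The tests needed for this depend only on states with index $t-1$. They can therefore be made in advance, for many scales at once.

$\mathsf{Prepare}(2k,t)$. In one round, compute the following skeletons.

1. Set $M=\mathsf{Thin}\big(V_{2k,t-1},\ \overline{V_{2k,t-1}\cup V_{k,t-1}},\ \mu,\ \theta_t\big)$.
2. For each left piece $\lambda$ of $V'_{k,t-1}$, define the skeleton
$$B_\lambda=\begin{cases}\{\Lambda\}\cup\{u: Xu\in V_{2k,t-1}\}&\text{if }\lambda=\Sigma^*X\text{ with }|X|=k,\\ \{\Lambda\}&\text{otherwise.}\end{cases}$$
Let $U_\lambda$ be the closure of $B_\lambda$ and all boundaries $\partial\pi$ with $\lambda\times\pi\in A_{k,t-1}$. Set $M_\lambda=\mathsf{Thin}(B_\lambda,U_\lambda,\mu(\lambda\times\cdot),\theta_t)$.

$\mathsf{Double}(L_k)$. For any piece $\rho$ with top $v$, write $E(\rho)=\partial\rho\cup L_k([v]_{V_{k,t-1}})$. For each piece $\Pi$ of $V_{2k,t-1}$, build $L_{2k}(\Pi)$ in two steps.

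1. Include $F=\bigcup_{\rho\in\mathsf{Sub}(\Pi,M)}E(\rho)$.
2. Consider each $X\in F$ of length $k$ for which $\Pi_X\doteq\{z:Xz\in\Pi\}$ is nonempty. Let $\lambda$ be the piece of $V'_{k,t-1}$ containing $X$, and let $\Gamma$ be the piece of $B_\lambda$ containing $\Pi_X$. Include $X\cdot E(\rho)$ for every $\rho\in\mathsf{Sub}(\Gamma,M_\lambda)$.

The piece $\Gamma$ is well defined: it equals $\Pi_X$ if $\lambda=\Sigma^*X$, and it equals $\Sigma^*$ otherwise.

We divide the scales into groups. Group $0$ is $\{1\}$, and group $g\ge1$ contains the scales in $(c^{g-1},c^g]$.

> **Algorithm 1 (First stage).** For every group $g$ and every $t=1,\dots,T$:
>
> 1. In round $g+3t-2$, if $g\ge1$, run $\mathsf{Prepare}(k,t)$ for all scales $k$ in the group.
> 2. If $g=0$, use the splitter whose lists all equal $\Sigma$. Otherwise, take the reduced splitter for $(c^{g-1},t)$ and apply $\mathsf{Double}$ repeatedly to obtain splitters for all scales in the group. This uses no round.
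> 3. In round $g+3t-1$, run $\mathsf{Refine}(k,t)$ for all scales $k$ in the group.
> 4. In round $g+3t$, run $\mathsf{Prune}(k,t)$ for all scales $k$ in the group.
>
> Return $C_k=V_{k,T}\cap\Sigma^k$ for every scale $k$.

The schedule is consistent. The states needed in line 1 are complete by round $g+3t-3$. The reduced splitter needed in line 2 is produced in round $g+3t-2$.

### 5.4 Filling In the Remaining Lengths

All scales are processed in parallel. Fix a scale $k$, and let $H$ consist of $\Lambda$ and all substrings of members of $C_k$. This is the trie of suffixes used in [12]. We search it by separators instead of letter by letter.

Let $\nu$ be the counting measure on $H$. Set $H_0=\{\Lambda\}$ and $H_j=\mathsf{Thin}(H_{j-1},H,\nu,|H|/d^j)$ for $j\le J$, where $J$ is the least integer with $d^J>|H|$. This requires no tests. By Lemma 3.3, each piece of $H_{j-1}$ contains at most $d^2$ pieces of $H_j$. Also $H_J=H$, since every piece contains its own top and so has measure at least one.

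Start at depth $j=0$ with the pairs $(X,\Sigma^*)$ for $X\in C_k$. In each round, for every current pair $(X,\pi)$, test $X\cdot\partial\pi$ and estimate $\mu(X\pi)$. If the estimate is at least $\tau/2$ and $j<J$, replace the pair by all $(X,\rho)$ with $\rho$ a piece of $H_{j+1}$ inside $\pi$. Otherwise the pair is *final*.

For $P=XZ$ with $|X|=k$ and $0\le|Z|<k$, define the estimate $\tilde f(P)$ as follows.

- If $X\notin C_k$ or $Z\notin H$, set $\tilde f(P)=0$.
- Otherwise, take the final pair $(X,\pi)$ with $Z\in\pi$. If it has depth $J$, then $Z$ is the top of $\pi$, and we use the answer for $P$.
- If it has smaller depth, use the sum of the answers for $Xv$ over the holes $v$ of $\pi$ that extend $Z$.

## 6 Analysis

### 6.1 Correctness

Assume that all answers are $\alpha$-accurate. The inputs to $\mathsf{Thin}$ in the first stage then have error at most $(\sigma+1)\alpha\le\theta_t/\gamma$, so Lemma 3.3 applies.

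**Lemma 6.1.** *Suppose the states $(k,t-1)$ and $(2k,t-1)$ satisfy the invariants. Then $\mathsf{Double}$ turns a splitter of width $w\ge\sigma+1$ for $(k,t)$ into a splitter of width $d^5w^2$ for $(2k,t)$.*

*Proof.* Each $E(\rho)$ has at most $2w$ members. Hence $|F|\le2d^2w$, and each $X\in F$ adds at most $2d^2w$ strings. The total is at most $d^5w^2$, and all strings have length at most $2k$.

Let $P=XZ\in\Pi$ be heavy, with $|X|=|Z|=k$. Then $X$ and $Z$ are heavy. If $P\in V_{2k,t-1}$, then $\Pi=P\Sigma^*$ is itself a piece of $M$, so $P\in F$. Otherwise (I1) gives $\mu(\Pi)\le\theta_{t-1}$, which we now assume.

*First half.* By (3), the piece $\rho=[P]_M$ belongs to $\mathsf{Sub}(\Pi,M)$. If $\mu(\rho)\le\theta_t$, then $\partial\rho$ $t$-isolates $P$.

Otherwise, by Lemma 3.3, $\rho$ is a piece of a skeleton containing $V_{k,t-1}$. It therefore lies inside $\pi_1=[X]_{V_{k,t-1}}$, and $F$ contains $L=L_k(\pi_1)$. If $X\notin L$, then $[P]_L=[X]_L$ has measure at most $\theta_t$, and we are done. So we may assume $X\in F$.

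*Second half.* Take $\lambda$ and $\Gamma$ from step 2 for this $X$. We claim that $\mu(\lambda\times\Gamma)\le\theta_{t-1}$. If $\lambda=\Sigma^*X$, then (1) gives $\mu(\lambda\times\Gamma)=\mu(X\Pi_X)\le\mu(\Pi)$. Otherwise $X\notin V'_{k,t-1}$, and the mirror image of (I1) bounds $\mu(\lambda\times\Sigma^*)$.

By (3), the piece $\rho'=[Z]_{M_\lambda}$ belongs to $\mathsf{Sub}(\Gamma,M_\lambda)$. The new list contains both $X$ and $X\cdot E(\rho')$, so
$$[P]_{L_{2k}(\Pi)}\subseteq X\,[Z]_{E(\rho')}\subseteq X\rho'.$$
If $\mu(\lambda\times\rho')\le\theta_t$, then (1) and $\Sigma^*X\subseteq\lambda$ give $\mu(X\rho')\le\theta_t$, and we are done.

Otherwise $\rho'$ is a piece of $U_\lambda$. Let $\pi_2=[Z]_{V_{k,t-1}}$. By (I3), the cell $\lambda\times\pi_2$ is active, so $\partial\pi_2\subseteq U_\lambda$ and $\rho'\subseteq\pi_2$. Thus $E(\rho')$ contains $L_k(\pi_2)$ and $t$-isolates $Z$. If $Z\in E(\rho')$, then $P$ is in the new list. If not, (1) gives $\mu(X[Z]_{E(\rho')})\le\theta_t$. ∎

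**Lemma 6.2.** *All states satisfy the invariants, and $|\tilde f(P)-f(P)|\le\tau$ whenever $1\le|P|\le\ell$.*

*Proof.* The invariants hold at $t=0$. We argue by induction along the schedule, also showing that the reduced splitters are valid. By Lemma 6.1, each call $\mathsf{Refine}(k,t)$ then receives a valid splitter.

*Refinement.* Invariant (I2) follows from Lemma 3.3. For (I1), let $Z$ be heavy of length $k$, so that $U$ $t$-isolates $Z$. If its piece in $V_{k,t}$ has measure above $\theta_t$, that piece is also a piece of $U$. Then $Z\in U$ is its top, and so $Z\in V_{k,t}$.

The old piece $\pi=[Z]_{V_{k,t-1}}$ either equals $Z\Sigma^*$, which cannot be split, or has measure at most $\theta_{t-1}$. By (3), in both cases
$$[Z]_{V_{k,t}}\in\mathsf{Sub}(\pi,V_{k,t}).\tag{4}$$
Together with (I1), this shows that the reduced splitter is valid.

*Pruning.* Let $XZ$ be heavy, with $|X|=|Z|=k$. Its old cell is active, so (4) and its mirror image show that its new cell is tested. That cell has measure at least $f(XZ)\ge\tau$ and is kept. The kept cells are disjoint and each has measure at least $\tau/2$. This proves (I3).

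*Estimates.* The piece of $V_{k,T}$ containing a heavy string of length $k$ has measure at least $\tau>\theta_T$. By (I1), $C_k$ therefore contains all such strings.

Now let $P=XZ$ be as in Section 5.4. If $P$ is heavy, its prefix and its suffix of length $k$ both lie in $C_k$. Hence $X\in C_k$ and $Z\in H$, as observed in [12, Lemma 4.4]. So the first case of the definition applies only when $f(P)<\tau$. The second case has error at most $\alpha$.

In the third case, $\mu(X\pi)\le9\tau/16$. The set $Z\Sigma^*$ is the disjoint union of a subset of $\pi$ and the sets $v\Sigma^*$ for the holes $v$ extending $Z$. The error is therefore at most $9\tau/16+\sigma\alpha\le\tau$. ∎

### 6.2 Performance

*Proof of Proposition 5.2.* Accuracy follows from Lemma 6.2, since strings longer than $\ell$ have frequency zero. The first stage takes at most $\lceil\log\ell/\log c\rceil+3T$ rounds, and $T=O(1+\log\kappa/\log d)$.

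By (I2), $|V_{k,t}|\le\gamma(|V_{k,t-1}|+N/\theta_t)$. Since $\theta_1<N$ and $d\ge2\gamma$, induction gives $|V_{k,t}|\le2\gamma N/\theta_t=O(\kappa)$ for $t\ge1$. The numbers of candidates per scale and round are as follows.

- $\mathsf{Prepare}$ tests $O(\kappa)$ candidates, because $\sum_\lambda|U_\lambda|=O(|V'_{k,t-1}|+|V_{2k,t-1}|+|A_{k,t-1}|)$.
- $\mathsf{Refine}$ tests $O(\kappa w)$ candidates for a splitter of width $w$. Each doubling squares the quantity $d^5w$, which starts at $d^8$. A group has at most $\log c$ doublings, so $w\le d^{8c}$.
- $\mathsf{Prune}$ tests $O(\kappa d^4)$ candidates.

In the second stage, $|H|=O(\kappa k^2)$, so there are $J+1=O(1+\log(\kappa\ell)/\log d)$ rounds. At any depth, the sets $X\pi$ of the replaced pairs are disjoint, and each has measure at least $\tau/4$. A round therefore tests $O(\kappa d^2)$ candidates per scale. Summing over the $O(\log\ell)$ scales completes the proof. ∎

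### 6.3 Privacy

*Proof of Theorem 5.1.* Apply Proposition 5.2 with $\tau=\tau_\top/5$, so that $\kappa=O(K)$. Output the strings with $\tilde f(P)\ge3\tau_\top/4$. When the answers are $\alpha$-accurate, this is an IE set, since $\tau_\bot\le\tau_\top/2$.

*Parameters.* For (b), take $c=2$ and $d=2\gamma$. For (a), let $\eta=1/\log\log\ell$, let $c$ be the largest power of two not exceeding $\eta^3\log\ell$, and let $d=K^{\eta/(8c)}$. Since $K\ge\ell$, we have $\log d\ge1/(8\eta^2)\to\infty$. Moreover,
$$d^{8c}=K^{\eta},\qquad \log c=(1-o(1))\log\log\ell,\qquad\frac{\log(\kappa\ell)}{\log d}=O(\eta^2\log\ell).$$
This gives the stated numbers of rounds and candidates.

*Answering a round.* Let $R$ and $Q$ be the resulting bounds on the number of rounds and on the list size. We stop the algorithm if it would exceed either bound.

In each round, take the closure of the submitted list. Order its pieces lexicographically by their tops, and let $y$ be the vector of their measures. This vector is computed from at most $2Q+1$ frequencies. Replacing one string changes $y$ by at most $2(\ell+1)$ in $L_1$ norm.

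For each candidate $u$, the tops extending $u$ are consecutive, so $f(u)$ is a difference of two prefix sums of $y$. Release the prefix sums by Lemma 3.2 with parameters $\varepsilon/R$ and $\beta/R$. By Lemma 3.1, the whole algorithm is $\varepsilon$-DP.

With probability at least $1-\beta$, all answers have error $O(\varepsilon^{-1}R\ell\log Q\log(QR/\beta))$. Since $Q,R\le(n\ell)^{O(1)}$, the assumption on $\tau_\top$ makes this error at most $\alpha$. ∎

### 6.4 Reconstructing a Single String

The same arguments apply to the non-private model of Margaritis and Skiena [15]. The proof is in Appendix A.

**Corollary 6.3.** *Consider reconstructing a worst-case binary string of known length $m$ from $m^{O(1)}$ substring queries, with success probability at least $2/3$. The optimal number of rounds is $(1+o(1))\log m/\log\log m$ if queries return occurrence counts. It is $\Theta(\log m)$ if they report only presence.*

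## 7 Conclusion

In regime (R), mining by candidate testing takes $(1+o(1))\log\ell/\log\log\ell$ rounds for every candidate budget from the $K^{1+o(1)}$ of Theorem 5.1(a) up to any polynomial in $K$. Privacy does not change this number once the threshold exceeds $\tilde O(\ell/\varepsilon)$, whereas restricting tests to pass or fail raises it to $\Omega(\log\ell)$. We leave open whether the optimal number of rounds is achievable with $K\,\mathrm{polylog}\,K$ candidates.

## A Deferred Proofs

*Proof of Lemma 3.3.* The measure of any piece of any skeleton inside $U$ can be estimated to within $(\sigma+1)\theta/\gamma=\theta/4$.

Start with $M=U$. While possible, delete a node $v\in M\setminus V$ that has at most one child and whose piece, merged with its parent's piece, has estimated measure at most $3\theta/4$. A deletion leaves a skeleton and merges two pieces into one of measure at most $\theta$. This proves the first claim.

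At termination, fix a piece $\pi$ of $V$. Let $m$ count the nodes of $M\setminus V$ in $\pi$ that have at most one child. For each such node, its piece and its parent's piece lie in $\pi$ and have total measure above $\theta/2$. Each piece is counted at most $\sigma+1$ times, so $m\le2(\sigma+1)\nu(\pi)/\theta$.

The nodes of $M$ in $\pi$, together with the holes of $\pi$, form a tree with at most $m+\sigma$ leaves. So at most $m+\sigma$ of these nodes have two or more children. Including its top, $\pi$ contains at most $1+2m+\sigma\le\gamma(1+\nu(\pi)/\theta)$ nodes of $M$. ∎

*Proof of Corollary 6.3.* For counts, apply Proposition 5.2 with $n=1$, $\ell=m$ and $\tau=1/3$. Choose $c$ and $d$ as for Theorem 5.1(a), with $K=m$. Rounding the estimates gives every frequency exactly, and hence the string. For presence queries, length doubling uses $O(\log m)$ rounds of $O(m^2)$ queries.

For the lower bounds, take the words of Section 4.1 with the parameters of Section 4.3 and $K=\ell=m$. Concatenate them once each, in a fixed order of nondecreasing length, and pad with zeros to length $m$.

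Suppose $P$ does not hit level $i$. Every word at least as long as $W_i$ begins and ends with a level-$i$ block, and the shorter words depend only on $x^1,\dots,x^{i-1}$. Hence the occurrences of $P$ that do not lie inside a single one of the longer words are determined by $x^1,\dots,x^i$. The number, or the existence, of the remaining occurrences is determined by the argument of Lemma 4.2.

Thus Lemma 4.2 holds for this string. A correct output hits level $h$, so the proof of Lemma 4.3 gives the same lower bounds. ∎

## B Related Work

**Private substring mining.** Chen et al. [4] and Kim et al. [13] extend candidates by one letter per round. Bernardini et al. [2] combine length doubling with private counting on trees. Guo et al. [12] search a shared trie of suffixes, and our second stage relies on their structural lemma. Lebeda and Wu [14] obtain optimal error for the related problem of finding frequent prefixes. We have not tried to minimize the logarithmic factors in our threshold.

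**String reconstruction.** Skiena and Sundaram [17] proved that reconstructing a string needs linearly many substring queries, even with counts. Theorem 4.1(c) is a routine counting bound in the same spirit.

The closest work on rounds is by Margaritis and Skiena [15]. They use length doubling, reconstruct any string of length $m$ in $O(\log^2m)$ rounds of $m$ presence queries, and prove an exponential lower bound for one round. Frieze and Halldórsson [11] and Tsur [18] need far fewer rounds on random strings. We know of no earlier tight worst-case round bound for polynomially many queries. Fici et al. [9] search suffix trees by centroids to save queries in the sequential setting, an idea that we also use in Section 5.4.

**Adaptivity lower bounds.** Showing that each round reveals only one of a sequence of secrets is a standard method in parallel optimization [1, 16], and Lemma 4.3 follows it. The ingredient specific to strings is the family of shifted words in Section 4.1, which keeps the later secrets hidden even from exact occurrence counts.
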